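# ADAS: Tight Limits on Tracking Strongly Convex Losses via Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-dependent stepsizes can help online gradient descent recover from a change of environment. We determine, up to constant factors, how much they can help in the worst case when the losses are strongly convex with bounded gradients.

Consider any rule for choosing the nonnegative scalar stepsizes of projected gradient descent on a Euclidean ball of dimension at least two. If the rule is randomized, the adversary may observe its iterates. We prove that a rule with worst-case static regret $R$ over $T$ rounds has regret $\Omega(\min\{P\sqrt{T/R},T\})$ against comparators of path length $P$. A one-parameter family of rules, *Anchor-Driven Adaptive Stepsizes* (*ADAS*), matches this trade-off for all $P$ at once. It follows that the best interval regret of a stepsize rule is $\Theta(T^{1/3})$, whereas unrestricted algorithms achieve $O(\log T)$. Given $T$, $P$, the strong convexity constant and a gradient bound, ADAS attains the minimax dynamic regret rate $O(\log T+T^{1/3}P^{2/3})$ on every closed convex set, independently of the dimension.

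**Categories and Subject Descriptors:** F.1.2 [Theory of Computation]: Online computation; G.1.6 [Numerical Analysis]: Gradient methods

**General Terms:** Algorithms, Theory

**Keywords:** adaptive stepsizes, dynamic regret, interval regret, lower bounds

## 1. INTRODUCTION

Online Gradient Descent (OGD) [15] is the recursion

$$\mathbf{x}_{t+1}\leftarrow\Pi_{\mathcal X}(\mathbf{x}_t-\eta_t\mathbf{g}_t),\qquad \eta_t\ge 0, \tag{1}$$

where $\mathbf g_t$ is a subgradient of the current loss. For $H$-strongly convex losses, the stepsizes $1/(Ht)$ give logarithmic regret against a fixed comparator [5].

Ouyang and Gray [9] replace the counter $t$ by the normalized variation of the gradients around their running mean. The stepsizes of their method, NASA, rise when a record deviation is observed. In their ridge regression experiment the true coefficients change halfway through, and NASA recovers quickly. Their theorems, however, concern fixed comparators. This raises the question studied here: how far can such guarantees be extended to moving comparators by changing only the stepsizes?

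Much is known when the form (1) is not required. By combining many learners, one obtains $O(\log T)$ regret on every interval, and hence $O(S\log T)$ regret against comparators with $S\ge1$ switches [6]. Baby and Wang [3, 4] showed that such ensembles have regret $T^{1/3}P^{2/3}$ against path length $P\geq1$, up to logarithmic and dimension factors, on boxes or with improper predictions. No algorithm has a better rate in $T$ and $P$ [2, 3]. Recent work revisits the relation between interval and dynamic regret [12] and adds movement costs [16].

For (1) with adversarial losses, the best dynamic regret bound we know is $O(\log T+\sqrt{TP})$, due to Yuan and Lamperski [13]. The closest work in the stochastic setting is [2]. It obtains $\tilde O(T^{1/3}P^{2/3})$ for a scalar signal in independent noise by restarting a running average, and shows that linear forecasters cannot do so. Jacobsen and Cutkosky [7] prove dynamic regret lower bounds for a class of follow-the-regularized-leader methods. Optimal stepsizes for static regret are studied in [17].

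We prove a lower bound for all stepsize rules and construct rules that match it. On a ball of dimension at least two, the best regret profiles are, up to constants,

$$P\ \longmapsto\ R+\min\{P\sqrt{T/R},\,T\},\qquad \log T\lesssim R\lesssim T. \tag{2}$$

Thus stepsizes alone reach the minimax dynamic regret when $P$ is known, without extra logarithmic factors. They fall polynomially short of ensembles when $P$ is unknown, and also when the comparator switches only once.

## 2. NOTATIONS AND ASSUMPTIONS

All norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $(z)_+:=\max\{z,0\}$.

In round $t$ the adversary sees $\mathbf x_1,\dots,\mathbf x_t$ and chooses a loss $f_t$ with a subgradient map $g_t$. We write $\mathbf g_t:=g_t(\mathbf x_t)$. A *stepsize rule* chooses $\mathbf x_1\in\mathcal X$ and runs (1). Each $\eta_t\ge0$ may be any function, possibly randomized, of $T$ and $f_1,\dots,f_t$.

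For an interval $I=[r,r']$ and comparators $\mathbf u_t\in\mathcal X$, the *regret* and the *path length* are

$$R_I(\mathbf u):=\sum_{t\in I}[f_t(\mathbf x_t)-f_t(\mathbf u_t)],\qquad P_I(\mathbf u):=\sum_{t=r}^{r'-1}\|\mathbf u_{t+1}-\mathbf u_t\|.$$

We omit the subscript when $I=[1,T]$. The first assumption is in force everywhere.

**ASSUMPTION 2.1.** *The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. There are $G,H>0$ such that, for all $t$ and all $\mathbf a,\mathbf b\in\mathcal X$, we have $\|g_t(\mathbf b)\|\le G$ and*

$$f_t(\mathbf a)\ge f_t(\mathbf b)+\langle g_t(\mathbf b),\mathbf a-\mathbf b\rangle+\tfrac H2\|\mathbf a-\mathbf b\|^2 .$$

It implies that $\mathcal X$ has diameter at most $2G/H$, and that each round contributes at most $G^2/(2H)$ to the regret. Lower bounds are proved in the following instance.

**ASSUMPTION 2.2.** *The set $\mathcal X$ is the unit ball of $\mathbb R^d$ with $d\ge2$, and $H=1$, $G=2$.*

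In this instance we attach three quantities to a rule $\mathcal A$. Each is a supremum over adversaries of an expected maximal regret:

- $\mathcal R_{\mathcal A}(P)$ maximizes $R(\mathbf u)$ over comparators of path length at most $P$.
- $\mathcal S_{\mathcal A}(S)$ maximizes $R(\mathbf u)$ over comparators that change value at most $S$ times.
- $\mathcal I_{\mathcal A}$ maximizes $R_I(\mathbf u)$ over intervals $I\subseteq[1,T]$ and constant comparators.

The *static regret* is $\mathcal R_{\mathcal A}(0)=\mathcal S_{\mathcal A}(0)$. A deterministic rule can be simulated in advance, so for such a rule these are suprema over fixed loss sequences.

## 3. ANCHOR-DRIVEN ADAPTIVE STEPSIZES (ADAS)

ADAS keeps a counter $n_t$, capped at a parameter $N\ge1$, and an *anchor* $\mathbf a_t$, which is a stored iterate. When the iterate moves too far from the anchor, ADAS divides the counter by four and moves the anchor. We call such a round a *trigger*.

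The counter advances by the variation of the gradient, an idea taken from [9]. The learner chooses centering vectors $\boldsymbol\mu_t$ with $\|\mathbf g_t-\boldsymbol\mu_t\|\le G$, and we set

$$v_t:=\|\mathbf g_t-\boldsymbol\mu_t\|^2/G^2\in[0,1],\qquad V_I:=\sum_{t\in I}v_t\le|I|.$$

Except in Corollary 4.7, the choice $\boldsymbol\mu_t=\mathbf 0$ suffices.

**Algorithm 1** ADAS with cap $N$

> Initialize $n_0=1$ and $\mathbf a_0=\mathbf x_1\in\mathcal X$. For $t=1,2,\dots$:
>
> 1. Set $m_t\leftarrow\min\{n_{t-1}+v_t,\,N\}$.
> 2. Apply (1) with $\eta_t=1/(Hm_t)$.
> 3. If $\|\mathbf x_{t+1}-\mathbf a_{t-1}\|\ge \dfrac{8G}{H\sqrt{m_t}}$, set $(n_t,\mathbf a_t)\leftarrow(m_t/4,\ \mathbf x_{t+1})$. Otherwise set $(n_t,\mathbf a_t)\leftarrow(m_t,\ \mathbf a_{t-1})$.

The overhead over OGD is $O(d)$ memory and $O(d)$ time per round. Adjusting a stepsize according to evidence of drift is an old idea [8, 11], and distance travelled is used as a diagnostic for decreasing it in [10].

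## 4. ADAS FOR MOVING COMPARATORS

Multiplying points by $H/G$ and losses by $H/G^2$ reduces the analysis to $G=H=1$. The lemmas and proofs in this section use these units, in which the diameter is at most $2$.

### 4.1 A Potential with Small Slope

The usual potential $\frac n2\|\mathbf x-\mathbf u\|^2$ has slope of order $n$ in $\mathbf u$, and the slope is what each unit of path length costs. Triggers allow a potential with slope of order $\sqrt n$. We first record the invariants of the algorithm.

**LEMMA 4.1.** *For $t\ge0$ we have $1\le n_t\le N$ and $\sqrt{n_t}\,\|\mathbf x_{t+1}-\mathbf a_t\|<8$. For $t\ge1$ we have $n_{t-1}\le m_t\le n_{t-1}+1$ and $\sqrt{m_t}\,\|\mathbf x_{t+1}-\mathbf a_{t-1}\|\le10$.*

PROOF. The diameter is at most $2$, so a trigger requires $m_t\ge16$. Hence the counter never falls below $1$. All claims except the last now follow from the updates. For the last, note that $m_t\|\mathbf x_t-\mathbf a_{t-1}\|^2\le64+4$, that $\sqrt{m_t}\|\mathbf x_{t+1}-\mathbf x_t\|\le1/\sqrt{m_t}\le1$, and that $\sqrt{68}+1<10$. □

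For $s\ge0$ let $h_c(s):=\frac12s^2-\frac12(s-c)_+^2$ be the Huber function, whose derivative is $\min\{s,c\}$. Define

$$\Phi_t(\mathbf u):=\frac{n_t}2\|\mathbf x_{t+1}-\mathbf u\|^2-\frac12\big(\sqrt{n_t}\,\|\mathbf a_t-\mathbf u\|-20\big)_+^2. \tag{3}$$

**LEMMA 4.2.** *The function $\Phi_t$ is nonnegative, vanishes at $\mathbf x_{t+1}$, and is $28\sqrt N$-Lipschitz.*

PROOF. The first two claims follow from $\sqrt{n_t}\|\mathbf a_t-\mathbf u\|\le\sqrt{n_t}\|\mathbf x_{t+1}-\mathbf u\|+8$. For the third, write

$$\Phi_t(\mathbf u)=\frac{n_t}2\big(\|\mathbf x_{t+1}-\mathbf u\|^2-\|\mathbf a_t-\mathbf u\|^2\big)+h_{20}\big(\sqrt{n_t}\|\mathbf a_t-\mathbf u\|\big).$$

The first term is affine in $\mathbf u$, with slope $n_t\|\mathbf x_{t+1}-\mathbf a_t\|\le8\sqrt{n_t}$. The second is $20\sqrt{n_t}$-Lipschitz. □

Fix comparators $\mathbf u_t$ and let

$$s_t:=\sqrt{m_t}\,\|\mathbf x_{t+1}-\mathbf u_t\|,\qquad 
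\gamma_t:=\begin{cases}\frac38\min\{s_t,10\}^2&\text{if $t$ is a trigger,}\\0&\text{otherwise.}\end{cases}$$

**LEMMA 4.3.** *In every round,*

$$f_t(\mathbf x_t)-f_t(\mathbf u_t)\le\Phi_{t-1}(\mathbf u_t)-\Phi_t(\mathbf u_t)+\frac{v_t}{2m_t}-\gamma_t+\langle\boldsymbol\mu_t,\mathbf x_t-\mathbf x_{t+1}\rangle. \tag{4}$$

PROOF. Write $\mathbf u=\mathbf u_t$. The optimality condition of the projection gives

$$\langle\mathbf g_t,\mathbf x_{t+1}-\mathbf u\rangle\le\frac{m_t}2\big(\|\mathbf x_t-\mathbf u\|^2-\|\mathbf x_{t+1}-\mathbf u\|^2-\|\mathbf x_t-\mathbf x_{t+1}\|^2\big).$$

As in [9, Lemma 4.1], we apply Young's inequality to the centered gradient:

$$\langle\mathbf g_t-\boldsymbol\mu_t,\mathbf x_t-\mathbf x_{t+1}\rangle\le\frac{v_t}{2m_t}+\frac{m_t}2\|\mathbf x_t-\mathbf x_{t+1}\|^2 .$$

Add the two inequalities, then use strong convexity and $m_t-1\le n_{t-1}$:

$$f_t(\mathbf x_t)-f_t(\mathbf u)\le\frac{n_{t-1}}2\|\mathbf x_t-\mathbf u\|^2-\frac{s_t^2}2+\frac{v_t}{2m_t}+\langle\boldsymbol\mu_t,\mathbf x_t-\mathbf x_{t+1}\rangle. \tag{5}$$

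Let $\tilde\Phi:=\frac12s_t^2-\frac12(\sqrt{m_t}\|\mathbf a_{t-1}-\mathbf u\|-20)_+^2$. Since $m_t\ge n_{t-1}$, the first two terms on the right of (5) sum to at most $\Phi_{t-1}(\mathbf u)-\tilde\Phi$.

If $t$ is not a trigger, then $\tilde\Phi=\Phi_t(\mathbf u)$ and (4) follows. If $t$ is a trigger, then $\Phi_t(\mathbf u)=h_{20}(s_t/2)$. Lemma 4.1 gives $\sqrt{m_t}\|\mathbf a_{t-1}-\mathbf u\|\le s_t+10$, so $\tilde\Phi\ge h_{10}(s_t)$. Lemma A.1 now yields $\tilde\Phi\ge\Phi_t(\mathbf u)+\gamma_t$. □

### 4.2 Regret Bounds

A trigger enlarges the later terms $v_t/(2m_t)$. The gains $\gamma_t$ pay for this, because a slowly moving comparator cannot be close to two consecutive anchors.

**LEMMA 4.4.** *For every interval $I=[r,r']$,*

$$\sum_{t\in I}\Big(\frac{v_t}{2m_t}-\gamma_t\Big)\le\frac{V_I}{2N}+\ln(2N)+2\sqrt N\,P_I(\mathbf u).$$

PROOF. Let $t_1<\dots<t_K$ be the triggers in $I$. If $m_t<N$, then $v_t/m_t=1-n_{t-1}/m_t\le\ln(m_t/n_{t-1})$. If $m_t=N$, this logarithm is still nonnegative. Summing,

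$$\sum_{t\in I}\frac{v_t}{2m_t}\le\frac{V_I}{2N}+\frac12\ln\frac{n_{r'}}{n_{r-1}}+K\ln2\le\frac{V_I}{2N}+\frac12\ln N+K\ln 2. \tag{6}$$

For $2\le k\le K$ let $\lambda_k:=m_{t_k}/m_{t_{k-1}}$. The counter does not decrease between triggers, so $\lambda_k\ge1/4$. Also $\prod_k\lambda_k\le N$. If $j$ of these ratios are at most $4$, then $4^{K-1-2j}\le N$.

Call $k$ *good* if $\lambda_k\le4$ and $\sqrt N\|\mathbf u_{t_k}-\mathbf u_{t_{k-1}}\|\le1$. The second condition fails at most $\sqrt N P_I(\mathbf u)$ times. Hence the number $K'$ of good indices satisfies

$$K'\ge\tfrac12(K-1-\log_4N)-\sqrt N\,P_I(\mathbf u). \tag{7}$$

This also holds when $K\le1$.

For a good $k$, the trigger condition and the triangle inequality give

$$8\le\sqrt{m_{t_k}}\,\|\mathbf x_{t_k+1}-\mathbf x_{t_{k-1}+1}\|\le s_{t_k}+1+2s_{t_{k-1}}.$$

The inequality $s_{t_k}+2s_{t_{k-1}}\ge7$ remains true when both variables are truncated at $10$. By Cauchy–Schwarz,

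$$\gamma_{t_k}+\gamma_{t_{k-1}}\ge\frac38\cdot\frac{49}5>2\ln4.$$

Each trigger belongs to at most two such pairs. Therefore, by (7),

$$\sum_{t\in I}\gamma_t\ge K'\ln4\ge(K-1)\ln2-\tfrac12\ln N-(\ln4)\sqrt N\,P_I(\mathbf u).$$

Subtracting this from (6) proves the lemma. □

We state the resulting bound in the original units.

**THEOREM 4.5.** *Under Assumption 2.1, ADAS satisfies, for every interval $I=[r,r']$ and all comparators,*

$$R_I(\mathbf u)\le\frac{G^2}H\Big[\ln(2N)+\frac{V_I}{2N}+C_r\Big]+30\,G\sqrt N\,P_I(\mathbf u)+\sum_{t\in I}\langle\boldsymbol\mu_t,\mathbf x_t-\mathbf x_{t+1}\rangle, \tag{8}$$

*where $C_1=2$ and $C_r=56\sqrt N$ for $r>1$.*

PROOF. By Lemma 4.2,

$$\sum_{t\in I}[\Phi_{t-1}(\mathbf u_t)-\Phi_t(\mathbf u_t)]\le\Phi_{r-1}(\mathbf u_r)+28\sqrt N\,P_I(\mathbf u),$$

and $\Phi_{r-1}(\mathbf u_r)\le28\sqrt N\|\mathbf x_r-\mathbf u_r\|\le56\sqrt N$. For $r=1$, definition (3) gives $\Phi_0(\mathbf u_1)\le2$. Now sum (4) over $I$ and apply Lemma 4.4. □

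**COROLLARY 4.6.** *Given $T$ and $P\ge0$, let $p:=HP/G$. Run ADAS with $\boldsymbol\mu_t=\mathbf 0$ and $N=\min\{T,\max\{1,(T/p)^{2/3}\}\}$, where $N=T$ if $p=0$. All comparators of path length at most $P$ satisfy*

$$R(\mathbf u)\le\frac{G^2}H\big(4+\ln T+31\,T^{1/3}p^{2/3}\big).$$

PROOF. If $p\le T$, then $T/N\le1+T^{1/3}p^{2/3}$ and $p\sqrt N\le T^{1/3}p^{2/3}$. Substitute these in (8). If $p>T$, use the trivial bound $T/2$. □

With the centering of [9], the horizon can be replaced by the variation.

**COROLLARY 4.7.** *Take $G$ to be twice the gradient bound, and let $\boldsymbol\mu_t=\frac1t\sum_{i\le t}\mathbf g_i$. Given $V,P\ge0$, let $p:=HP/G$ and $N=\min\{1+V,\max\{1,(V/p)^{2/3}\}\}$, where $N=1+V$ if $p=0$. On any run with $V_{[1,T]}\le V$, all comparators of path length at most $P$ satisfy*

$$R(\mathbf u)=O\Big(\frac{G^2}H\big[\ln(2+V)+V^{1/3}p^{2/3}+p\big]\Big).$$

PROOF. With $\boldsymbol\mu_0:=\mathbf 0$, the last sum in (8) equals $\sum_t\langle\boldsymbol\mu_t-\boldsymbol\mu_{t-1},\mathbf x_t-\mathbf x_{T+1}\rangle$. For $t\ge2$ we have $\boldsymbol\mu_t-\boldsymbol\mu_{t-1}=(\mathbf g_t-\boldsymbol\mu_t)/(t-1)$. By Lemma A.2, the sum is at most $6+2\ln(2+V)$. For the other terms use $N\le1+V$, $V/N\le1+V^{1/3}p^{2/3}$ and $p\sqrt N\le p+V^{1/3}p^{2/3}$. □

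**REMARK 4.8.** At $P=0$, Corollary 4.7 has the logarithmic dependence on the variation found in [9, Theorem 4.8]. Here the geometry is Euclidean, and a known bound $G$ replaces the largest observed deviation. Corollary 4.6 improves the term $\sqrt{TP}$ of [13] to $T^{1/3}P^{2/3}$. Unlike the ensembles of [3, 4], it needs to know $P$. The next section shows that every stepsize rule does.

## 5. LOWER BOUNDS FOR ALL STEPSIZE RULES

Assumption 2.2 holds throughout this section. The adversary uses only the losses

$$f_t(\mathbf x)=\tfrac12\|\mathbf x-\mathbf y_t\|^2,\qquad\|\mathbf y_t\|\le1,$$

so that $\mathbf x_{t+1}=\Pi_{\mathcal X}\big(\mathbf x_t+\eta_t(\mathbf y_t-\mathbf x_t)\big)$.

### 5.1 Two Kinds of Rounds

The first kind makes it slow and costly to approach a point, even one that the learner knows. Playing orthogonally to the current state is a device from [1].

**LEMMA 5.1.** *Let $\|\mathbf z\|<1$, $\sigma:=1-\|\mathbf z\|$ and $\mathbf x_t\ne\mathbf z$. Suppose $\mathbf y_t-\mathbf z$ has length $\sigma$ and is orthogonal to $\mathbf x_t-\mathbf z$. Then, for every stepsize,*

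$$f_t(\mathbf x_t)-f_t(\mathbf z)=\tfrac12\|\mathbf x_t-\mathbf z\|^2,\qquad\|\mathbf x_{t+1}-\mathbf z\|^{-2}\le\|\mathbf x_t-\mathbf z\|^{-2}+\sigma^{-2}.$$

PROOF. The identity is Pythagoras' theorem. The line through $\mathbf x_t$ and $\mathbf y_t$ lies at distance $\ell$ from $\mathbf z$, where $\ell^{-2}=\|\mathbf x_t-\mathbf z\|^{-2}+\sigma^{-2}$. The point $\mathbf x_{t+1}$ lies either on this line or on the unit sphere, and the sphere is at distance $\sigma\ge\ell$ from $\mathbf z$. □

**COROLLARY 5.2.** *Every rule has $\mathcal R_{\mathcal A}(0)\ge\frac18\sum_{t\le T}\frac1t\ge\frac18\max\{1,\ln T\}$.*

PROOF. Choose $\mathbf z$ with $\|\mathbf z\|=1/2$ and $\langle\mathbf z,\mathbf x_1\rangle\le0$, and play as in Lemma 5.1. Then $\|\mathbf x_t-\mathbf z\|^{-2}\le4t$ for all $t$. □

This logarithmic order is classical [1]. The second kind of round presents a slowly rotating target. A moving comparator profits from it in every round, while a learner that stays near the origin gains almost nothing.

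Fix an integer $B\ge1$, put $\rho:=1/(16B)$, and choose $\phi$ with $\sin(\phi/2)=1/(4B)$. In the first two coordinates let

$$\mathbf q_t:=2B(\cos t\phi,\ \sin t\phi),\qquad\mathbf w_t:=\mathbf q_{t+1}-\mathbf q_t .$$

These vectors satisfy

$$\|\mathbf w_t\|=1,\qquad\|\mathbf w_{t+1}-\mathbf w_t\|=\frac1{2B},\qquad\langle\mathbf q_{t+1},\mathbf w_t\rangle=\frac12. \tag{9}$$

**LEMMA 5.3.** *Suppose $\mathbf y_t=\mathbf w_t$ and $\|\mathbf x_t\|<\rho$ for all $t\in I=[r,r']$. Then $R_I(\mathbf 0)\ge-1/4$, however long $I$ is.*

PROOF. For $r\le t<r'$ the point $\mathbf x_{t+1}$ is interior to $\mathcal X$, so the projection is inactive. By (9),

$$\langle\mathbf q_{t+1},\mathbf x_{t+1}-\mathbf x_t\rangle=\eta_t\big(\tfrac12-\langle\mathbf q_{t+1},\mathbf x_t\rangle\big)\ge\eta_t\big(\tfrac12-\tfrac18\big)\ge0 .$$

Summation by parts gives

$$\sum_{t\in I}\langle\mathbf w_t,\mathbf x_t\rangle=\langle\mathbf q_{r'+1},\mathbf x_{r'}\rangle-\langle\mathbf q_r,\mathbf x_r\rangle-\sum_{t=r}^{r'-1}\langle\mathbf q_{t+1},\mathbf x_{t+1}-\mathbf x_t\rangle\le4B\rho=\frac14 .$$

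Finally, $f_t(\mathbf x_t)-f_t(\mathbf 0)=\frac12\|\mathbf x_t\|^2-\langle\mathbf w_t,\mathbf x_t\rangle$. □

### 5.2 The Optimal Trade-off

**THEOREM 5.4.** *Under Assumption 2.2, let $\mathcal A$ be any stepsize rule and $R_0:=\mathcal R_{\mathcal A}(0)$. With $c=144^{-2}$, for every real $P>0$ and every integer $S\ge1$,*

$$\mathcal R_{\mathcal A}(P)\ge c\min\{P\sqrt{T/R_0},\,T\},\qquad\mathcal S_{\mathcal A}(S)\ge c\min\{S\sqrt{T/R_0},\,T\}. \tag{10}$$

PROOF. Both left sides are at least $R_0\ge1/8$. Let $B:=\lfloor\sqrt{T/R_0}/144\rfloor$. If $B=0$, then $R_0>cT$ and we are done. Otherwise $\sqrt{T/R_0}/288\le B\le T$. Put $L:=2\rho^{-2}=512B^2$.

*The adversary.* It repeats the following cycle until time $T$.

1. *Probe.* While $\|\mathbf x_t\|<\rho$, play $\mathbf y_t=\mathbf w_t$. This part may be empty.
2. *Penalty.* Starting in the first round with $\|\mathbf x_t\|\ge\rho$, play $L$ rounds as in Lemma 5.1 with $\mathbf z=\mathbf 0$.

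Every penalty round has nonnegative regret against $\mathbf 0$. By Lemma 5.1, a complete penalty has regret at least

$$\frac12\sum_{i=0}^{L-1}\frac1{\rho^{-2}+i}\ge\frac12\ln(1+L\rho^2)=\frac12\ln3>\frac12 .$$

By Lemma 5.3, a complete cycle therefore has regret at least $1/4$ against $\mathbf 0$, and any initial part of a cycle has regret at least $-1/4$. If $J$ is the number of complete cycles, then

$$R_{[1,t]}(\mathbf 0)\ge-\tfrac14\quad\text{for all }t,\qquad R(\mathbf 0)\ge\tfrac14(J-1). \tag{11}$$

In particular, $\mathbb E[J+1]\le4R_0+2\le20R_0$.

*Many rounds are probe rounds.* Cut each probe, from its start, into *segments* of $B$ rounds, and discard the remainder. Let $M\le T/B$ be the number of segments. There are at most $J+1$ probes and at most $J+1$ penalties, so $BM\ge T-(J+1)(L+B)$. Hence

$$\mathbb E[BM]\ge T-20R_0\cdot513B^2\ge T/2 .$$

For each integer $k\ge1$ we have $\min\{M,k\}\ge(BM/T)\min\{k,T/B\}$. Therefore

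$$\mathbb E\big[B\min\{M,k\}\big]\ge\tfrac12\min\{kB,T\}. \tag{12}$$

*The comparator.* On each of the first $\min\{M,k\}$ segments let $\mathbf u_t:=\mathbf w_b$, where $b$ is the first round of that segment. Elsewhere let $\mathbf u_t:=\mathbf 0$. The path length is at most $2k$. On the chosen segments, (9) gives $\|\mathbf w_t-\mathbf w_b\|\le1/2$, so

$$f_t(\mathbf 0)-f_t(\mathbf u_t)\ge\tfrac12-\tfrac18=\tfrac38. \tag{13}$$

*Path length.* Take $k=\lceil P/2\rceil$ and $\theta:=P/(2k)\le1$. The comparator $\theta\mathbf u$ has path length at most $P$. By convexity, it gains at least $3\theta/8$ over $\mathbf 0$ in each round covered by (13). By (11) and (12),

$$\mathcal R_{\mathcal A}(P)+\tfrac14\ge\tfrac3{16}\,\theta\min\{kB,T\}\ge\tfrac3{32}\min\{PB,T\}.$$

The last step uses $B\le T$ when $k=1$, and $\theta\ge1/2$ when $k\ge2$. The left side is at most $3\mathcal R_{\mathcal A}(P)$. Since $32\cdot288\le144^2$, the first bound in (10) follows.

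*Switches.* Take $k=\lceil S/2\rceil$ and modify the adversary as follows. If it completes a $k$-th segment, beginning in round $b$, it plays $\mathbf y_t=\mathbf w_b$ in all remaining rounds. The comparator then stays at $\mathbf w_b$, so these rounds have nonnegative regret. It switches at most $2k-1\le S$ times.

Until the modification takes effect, the two games coincide. Thus (11)–(13) give

$$\mathcal S_{\mathcal A}(S)+\tfrac14\ge\tfrac3{16}\min\{kB,T\}\ge\tfrac3{32}\min\{SB,T\},$$

and we conclude as before. □

Together, Theorems 4.5 and 5.4 establish (2).

**COROLLARY 5.5.** *Under Assumption 2.2, the following hold with absolute constants. The infima range over all stepsize rules.*

*(i) For every rule $\mathcal A$ and horizon $T$ there is a cap $N$ such that, simultaneously for all $P\ge0$ and $S\ge0$,*

$$\mathcal R_{\rm ADAS}(P)=O(\mathcal R_{\mathcal A}(P)),\qquad\mathcal S_{\rm ADAS}(S)=O(\mathcal S_{\mathcal A}(S)).$$

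*(ii) For $1\le S\le T$, we have $\inf_{\mathcal A}\mathcal S_{\mathcal A}(S)=\Theta(T^{1/3}S^{2/3})$. Moreover, $\inf_{\mathcal A}\mathcal I_{\mathcal A}=\Theta(T^{1/3})$.*

*(iii) The price of not knowing the path length is*

$$\inf_{\mathcal A}\ \sup_{1\le P\le T}\ \frac{\mathcal R_{\mathcal A}(P)}{T^{1/3}P^{2/3}}=\Theta(T^{1/6}).$$

PROOF. Use $\boldsymbol\mu_t=\mathbf 0$. By (8) and the trivial bound $2T$,

$$\mathcal R_{\rm ADAS}(P)=O\big(\ln(2N)+T/N+\min\{P\sqrt N,T\}\big). \tag{14}$$

Also $\mathcal S_{\rm ADAS}(S)\le\mathcal R_{\rm ADAS}(2S)$.

(i) Take $N=2T/R_0\in[1,16T]$. Corollary 5.2 gives $\ln(2N)=O(R_0)$. Now compare (14) with (10), recalling that both left sides of (10) are at least $R_0$.

(ii) If $R_0\ge T^{1/3}S^{2/3}$, the switching lower bound is immediate. Otherwise it follows from (10). The interval lower bound follows from $\mathcal S_{\mathcal A}(1)\le2\mathcal I_{\mathcal A}$. For the upper bounds, use (14) with $N=(T/S)^{2/3}$ and (8) with $N=T^{2/3}$.

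(iii) If $R_0\ge\sqrt T$, the ratio at $P=1$ is at least $T^{1/6}$. Otherwise (10) gives $\mathcal R_{\mathcal A}(T^{3/4})\ge cT$, a ratio of at least $cT^{1/6}$. For the upper bound take $N=\sqrt T$ in (14), and use $\min\{PT^{1/4},T\}\le T^{1/2}P^{2/3}$. □

**REMARK 5.6.** Consider a rule with logarithmic static regret, the guarantee given for OGD in [5] and for NASA in [9]. By Theorem 5.4, a single switch can cost it $\Omega(\sqrt{T/\log T})$, and path length $\sqrt{T\log T}$ can cost it $\Omega(T)$. No change to the stepsize formula avoids this while keeping the logarithmic guarantee. The hard sequences are adversarial, so there is no conflict with the experiment in [9].

Likewise, static regret $O(\sqrt T)$ forces linear regret at $P=T^{3/4}$. An ensemble achieves $O(\sqrt{T(1+P)})$ for all $P$ on general convex losses [14]. No stepsize rule achieves this, even on squared losses in the plane.

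## 6. CONCLUSIONS

For strongly convex losses with bounded gradients on a Euclidean ball of dimension at least two, the regret profiles available to projected gradient descent are described, up to constants, by (2). One counter and one anchor suffice to attain them. Adaptive stepsizes give the minimax dynamic regret for a known path length, but they cannot give logarithmic interval regret or adapt to an unknown path length without a polynomial loss.

The lower bound covers deterministic rules, and randomized rules whose iterates the adversary observes. It leaves open randomized rules against oblivious adversaries, per-coordinate stepsizes, and non-Euclidean prox-functions.

## APPENDIX

## A. TECHNICAL LEMMAS

**LEMMA A.1.** *For $s\ge0$, we have $h_{10}(s)-h_{20}(s/2)\ge\frac38\min\{s,10\}^2$.*

PROOF. The left side vanishes at $0$ and has derivative $\min\{s,10\}-\min\{s/4,10\}$. This derivative equals $3s/4$ on $[0,10]$ and is nonnegative everywhere. □

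**LEMMA A.2.** *If $v_t\in[0,1]$ and $\sum_{t\le T}v_t\le V$, then*

$$\sum_{t=2}^T\frac{\sqrt{v_t}}{t-1}\le2+\ln(2+V).$$

PROOF. Let $k=\lceil1+V\rceil\le2+V$. The terms with $t-1\le k$ sum to at most $1+\ln k$. By Cauchy–Schwarz, the others sum to at most $\big(V\sum_{j>k}j^{-2}\big)^{1/2}\le\sqrt{V/k}\le1$. □
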